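# Linear-quadratic Gaussian Games with Observed Actions: A Dichotomy between Gradual Learning and Information Avalanches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players with a common Gaussian prior receive private noisy signals about a linear Gaussian state and see each other's actions. Each action is a fixed linear function of the player's exact Bayesian estimate. For quadratic tracking costs this is the unique linear Nash equilibrium. We determine which pairs of gain matrices guarantee that actions evolve gradually when rounds become short.

If the row space of one gain contains that of the other, then the actions have increments of at most Brownian size, for all nondegenerate parameters and on every finite horizon. For every other pair of gains there are constant, nondegenerate parameters that produce *information avalanches*. Private information about the opponent's target builds up for a deterministic time and is then released almost entirely within three rounds, however short the rounds are. Both actions jump although no lump of news arrives. Any prescribed number of avalanches can occur with a random-walk state, and infinitely many with an unstable state. In dimension two these conclusions hold on open sets of parameters.

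## 1 Introduction

Suppose that a buyer and a seller study an asset whose value depends on several changing factors, and that each repeatedly quotes a price. A quote is a single number, so it discloses only part of what its author knows. The other party corrects her estimate, her next quote reflects that correction, and the exchange continues. Hambly, Xu and Yang [9] placed these belief corrections at the centre of the theory of linear-quadratic Gaussian (LQG) games with observed actions, a subject also studied by Pachter [13]. Their multi-factor bargaining model raises a basic question. How does information pass between two Bayesian players when an action has fewer dimensions than the state?

The difficulty is that each player must interpret actions which depend on the opponent's private beliefs, a problem that goes back to Townsend [17]. Recursive descriptions are available when common beliefs do not depend on strategies [8], when types are independent [18], and when the unknown state is static [11]. For a moving state, Guan, Shames and Summers [7] develop forward-backward recursions, and Babichenko [2] represents continuous-time beliefs through estimates of the primitive shocks.

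In all these settings the natural benchmark is the Kalman filter. With constant, nondegenerate coefficients its covariance moves continuously and settles to a steady state. Results on agreement suggest that interacting filters should be equally well behaved. Players who exchange estimates of the same quantity come to agree [1, 6], and in many Gaussian models they learn as much as if they had pooled their signals [5, 14]. See [4] for learning about a changing scalar state in a network.

Sudden releases of private information have usually been explained by other ingredients. These include uncertainty about the quality of others' information [16], costly discrete decisions [3], transaction costs [12], and finite partition structures [6, 10]. We borrow the word *avalanche* from Lee [12].

**Our Contributions.** We show that avalanches arise from belief corrections alone, and we identify exactly the gains for which they can arise. Let the actions be $u^i_t=F^i\widehat x^i_t$, with constant gains of full row rank, and let each round last a time $\Delta$. The main result is Theorem 4.1.

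* If the row spaces of the two gains are nested, then for all nondegenerate parameters the mean-square increments of the actions are bounded by a constant times the elapsed time, on every finite horizon.
* If they are not nested, then for suitable constant parameters both actions repeatedly make jumps whose variance stays bounded away from zero as $\Delta\to0$.

Theorem 5.2 describes the avalanche cycle on open sets of two-dimensional models. The players' error variances follow an explicit sawtooth, to any prescribed accuracy. In the unstable case they never converge, although the covariance of the pooled Kalman filter does. To our knowledge, such behaviour has not previously been found in a frictionless linear Gaussian model.

Two preliminary results support the analysis. Theorem 2.3 gives the exact belief correction for actions of any rank, which differs from the formula in [9]. Theorem 3.1 shows that the policies above form the unique linear Nash equilibrium for tracking costs. For fixed $\Delta$ and a finite horizon, this equilibrium persists under all sufficiently small quadratic interactions between the players' costs.

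## 2 Problem Set-up

The players are $P$ and $E$. Throughout, $i$ denotes one of them and $j$ the other. Rounds $t=1,2,\dots$ have length $\Delta$, and the state $x_t\in\mathbb R^n$ satisfies

$$x_{t+1}=(I+\Delta A)x_t+\sqrt\Delta\,w_t,\qquad w_t\sim\mathcal N(0,W),\qquad x_0\sim\mathcal N(0,\Sigma_0).\tag{2.1}$$

**Information Structure.** In round $t$, player $i$ privately receives

$$z^i_t=\sqrt\Delta\,H^ix_t+v^i_t,\qquad v^i_t\sim\mathcal N(0,I_n).\tag{2.2}$$

The initial state and all noises are independent. This is the usual discretization of a diffusion observed in white noise. The players then act simultaneously. With $Z^i_t=(z^i_1,\dots,z^i_t)$, player $i$ acts on the information

$$\mathcal H^i_t=\sigma(Z^i_t,u^j_1,\dots,u^j_{t-1}).$$

Let $\widehat x^i_t$ and $\Sigma^i_t$ be the mean and covariance of $x_t$ given $\mathcal H^i_t$. Let $m_t$ and $\Sigma_t$ be the mean and covariance given the pooled information $\mathcal G_t=\sigma(Z^P_t,Z^E_t)$. We study the policies of [9] with constant gains:

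$$u^i_t=F^i\widehat x^i_t.\tag{2.3}$$

We call $F^ix_t$ the *target* of player $i$, and write $\mathcal R^i\subseteq\mathbb R^n$ for the row space of $F^i$.

**Cost Function.** In a game of $N$ rounds, player $i$ minimizes $\mathbb E\,Q^i$, where $Q^i$ is a quadratic form in all the states and all the actions of both players. The *tracking costs* are

$$Q^i=\sum_{t=1}^N|u^i_t-F^ix_t|^2.\tag{2.4}$$

**Assumption 2.1.** The matrices $W$ and $\Sigma_0$ are positive definite, $H^P$ and $H^E$ are invertible, and $F^P$ and $F^E$ have full row rank. The gains and the parameter $\pi=(A,W,H^P,H^E,\Sigma_0)$ do not depend on $\Delta$.

This assumption is in force throughout. We call such a parameter $\pi$ *nondegenerate*.

**Remark 2.2.** Control terms $B^Pu^P_t+B^Eu^E_t$ can be added to (2.1). Both players know their cumulative effect and can subtract it, so under (2.3) the information sets and the covariances $\Sigma^i_t$ are unchanged. Unlike [9], we give the players no private information at time zero. All private information therefore arrives gradually.

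### 2.1 Sufficient Statistics: The Exact Information Correction

Put $X_t=(x_0,\dots,x_t)$ and write $Z^i_t=\mathbf H^i_tX_t+(v^i_1,\dots,v^i_t)$. Let $\Lambda_t=\operatorname{Cov}(X_t\mid\mathcal G_t)^{-1}$. We keep track of the orthogonal projection $\Pi^i_t$ onto the combinations of player $i$'s signals that are still undisclosed.

**Theorem 2.3 (Exact Filter).** Starting from $\Pi^i_1=I_n$, define

$$
\begin{aligned}
\Omega^i_t&=\big(\Lambda_t-(\mathbf H^j_t)^\top\Pi^j_t\mathbf H^j_t\big)^{-1},\\
C^i_t&=\Pi^i_t\,\mathbf H^i_t\,\Omega^i_t\,(0,\dots,0,F^i)^\top,\\
\Pi^i_{t+1}&=\Big(\Pi^i_t-C^i_t\big((C^i_t)^\top C^i_t\big)^{-1}(C^i_t)^\top\Big)\oplus I_n.
\end{aligned}\tag{2.5}
$$

Under (2.3), we have $\mathcal H^i_t=\sigma\big(Z^i_t,(I-\Pi^j_t)Z^j_t\big)$. Given $\mathcal H^i_t$, the path $X_t$ is Gaussian with covariance $\Omega^i_t$ and mean

$$\Omega^i_t\big((\mathbf H^i_t)^\top Z^i_t+(\mathbf H^j_t)^\top(I-\Pi^j_t)Z^j_t\big).$$

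**Remark 2.4.** In [9, Theorem 2.4] the corrected covariance does not depend on the opponent's gain. That formula cannot hold in general for low-dimensional actions. A $k$-dimensional observation reduces a Gaussian covariance by a matrix of rank at most $k$, whereas the first reduction given there has rank $n$ when the initial covariances are positive definite. We do not use that formula. The device of estimating the whole path is close to the noise-state representation in [2].

*Proof.* The description of $\mathcal H^i_t$ holds at $t=1$. Suppose it holds at $t$ for both players. Since $\Pi^j_t$ is a deterministic orthogonal projection, Bayes' rule gives the stated posterior.

By the formula for the mean, $u^i_t-(C^i_t)^\top Z^i_t$ is a linear function of $(I-\Pi^i_t)Z^i_t$ and $Z^j_t$, both of which player $j$ knows. For that player, observing $u^i_t$ is thus equivalent to observing $(C^i_t)^\top Z^i_t$. The columns of $C^i_t$ lie in the range of $\Pi^i_t$. They are independent, because the last block of $C^i_t$ is $\sqrt\Delta H^i\Sigma^i_t(F^i)^\top$. Removing their span and adjoining the next signal gives $\Pi^i_{t+1}$. ∎

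## 3 Equilibrium Solution

Fix $\Delta$ and $N$, and stack actions and signals over the $N$ rounds. A *linear strategy* has the form $u^i=\alpha^iZ^i+\beta^iu^j$, where $\alpha^i$ is block lower triangular and $\beta^i$ is strictly block lower triangular. In a Nash equilibrium we allow deviations to all strategies with square-integrable actions.

**Theorem 3.1 (Nash Equilibrium).** For the tracking costs, (2.3) is the unique Nash equilibrium in linear strategies. For all quadratic forms $(Q^P,Q^E)$ in a neighbourhood of the tracking costs, there is a linear Nash equilibrium that depends continuously on $(Q^P,Q^E)$ and reduces to (2.3) at (2.4).

*Proof.* Suppose that $j$ uses a linear strategy. Player $i$ can subtract $\beta^ju^i$ from the observed actions. Whatever she does, her information in round $t$ is therefore generated by

$$Z^i_t\quad\text{and}\quad(\alpha^jZ^j)_s,\ s<t.\tag{3.1}$$

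For (2.4), her unique optimal action is $F^i\widehat x^i_t$. Thus (2.3), which is linear by Theorem 2.3, is an equilibrium. By induction on $t$, every linear equilibrium produces the same actions. The proof of Theorem 2.3 shows that the components of $(Z^i,u^j)$ are linearly independent, so the coefficients are unique too.

Now take strategies near this equilibrium and costs near (2.4). The variables (3.1) remain linearly independent. After substituting for $u^j$, the cost of player $i$ is $\mathbb E[(u^i)^\top Ru^i-2\xi^\top u^i]$ plus a constant. Here $R$ is a symmetric matrix close to $I$, and $\xi$ is a linear function of the primitive Gaussian variables.

Among actions that are linear in (3.1) there is a unique minimizer, whose coefficients depend smoothly on the data. The normal equations make $(Ru^i-\xi)_t$ uncorrelated with (3.1), and hence independent of it. The minimizer is therefore optimal among all square-integrable strategies. Write it as $u^i=aZ^i+b(u^j-\beta^ju^i)$. This gives a smooth best-response map

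$$(\alpha^i,\beta^i)=(I+b\beta^j)^{-1}(a,b).$$

At the tracking costs, the response in round $t$ depends only on the opponent's coefficients in earlier rounds. The derivative of the joint best-response map is thus nilpotent, and the implicit function theorem gives the required fixed point. ∎

## 4 Frequent Actions

We call the gains *nested* if $\mathcal R^P\subseteq\mathcal R^E$ or $\mathcal R^E\subseteq\mathcal R^P$.

**Theorem 4.1 (Dichotomy).** Fix $F^P$ and $F^E$, and let both players follow (2.3).

(a) Suppose the gains are nested. For every nondegenerate $\pi$ and every $T<\infty$, there is a constant $M$ such that, for all sufficiently small $\Delta$,

$$\mathbb E|u^i_t-u^i_s|^2\le M(t-s)\Delta,\qquad 1\le s\le t\le T/\Delta,\quad i=P,E.$$

(b) Suppose the gains are not nested. For every integer $k\ge1$ there are a nondegenerate $\pi$ with $A=0$ and constants $T,\kappa>0$ with the following property. For all sufficiently small $\Delta$, there are $k$ deterministic rounds $t\le T/\Delta$, at least $\kappa/\Delta$ apart, at which

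$$\operatorname{Tr}\operatorname{Cov}(u^i_{t+3}\mid\mathcal H^i_t)\ge\kappa,\qquad i=P,E.\tag{4.1}$$

There is also a nondegenerate $\pi$, with unstable $A$, for which the infinite-horizon process has infinitely many such rounds. If $n=2$, each conclusion holds on a neighbourhood of the corresponding parameter.

We prove part (a) here and part (b) in Section 5. The first step does not need nesting. It says that, in directions common to both targets, seeing the opponent's actions is almost as good as seeing her past signals.

**Proposition 4.2.** Fix $\pi$, $T<\infty$ and $f\in\mathcal R^P\cap\mathcal R^E$. Uniformly in $t\le T/\Delta$,

$$\big\|f^\top\widehat x^i_t-\mathbb E[f^\top x_t\mid Z^i_t,Z^j_{t-1}]\big\|_{L^2}=O(\Delta).$$

*Proof.* In this section, norms and error terms for random variables are in $L^2$. Constants may depend on $\pi$, $T$, $f$ and the gains.

By Cauchy–Schwarz, $\operatorname{Var}(\varphi^\top\mathbf H^i_tX_t)\le M_1|\varphi|^2$ for a constant $M_1$. The signal noises are independent. Hence the correlation between a linear function of $Z^P_t$ and a linear function of $Z^E_t$ is at most $\rho=M_1/(1+M_1)<1$.

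Let $r=\xi^i+\xi^j$ be a sum of two such functions, and suppose that $r$ is orthogonal to $Z^j_t$. Then $\|r\|^2=\langle r,\xi^i\rangle$ and $\|r\|^2\ge(1-\rho^2)\|\xi^i\|^2$. The projection of $r$ onto $Z^i_t$ thus has squared norm at least $(1-\rho^2)\|r\|^2$, so

$$\big\|r-\mathbb E[r\mid Z^i_t]\big\|\le\rho\|r\|.\tag{4.2}$$

Write $\mathbb E^i_t=\mathbb E[\,\cdot\mid\mathcal H^i_t]$ and $\chi^i_t=\sqrt\Delta\,\Sigma_t(H^i)^\top z^i_t$. The pooled Kalman filter satisfies

$$m_t=m_{t-1}+\chi^P_t+\chi^E_t+O(\Delta).$$

Since $v^j_t$ is independent of $(Z^i_t,Z^j_{t-1})$, we obtain

$$\mathbb E[x_t\mid Z^i_t,Z^j_{t-1}]=m_{t-1}+\chi^i_t+O(\Delta),\qquad \widehat x^i_t=\mathbb E^i_tm_{t-1}+\chi^i_t+O(\Delta).\tag{4.3}$$

It remains to bound $r^i_t=(I-\mathbb E^i_t)f^\top m_{t-1}$. We have

$$f^\top m_t=f^\top\widehat x^j_t+\chi^i_t+r^j_t+O(\Delta),$$

and player $i$ knows the first two terms in round $t+1$. By (4.2), $\|r^i_{t+1}\|\le\rho\|r^j_t\|+O(\Delta)$. As $r^i_1=0$, it follows that $r^i_t=O(\Delta)$. ∎

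*Proof of Theorem 4.1(a).* Suppose that $\mathcal R^P\subseteq\mathcal R^E$. The preceding proof applies to every row of $F^P$, so

$$u^P_t=F^P(m_{t-1}+\chi^P_t)+O(\Delta)=F^Pm_t+O(\sqrt\Delta).$$

Each increment of $m_t$ is a martingale difference of size $O(\sqrt\Delta)$ plus a drift of size $O(\Delta)$. This proves the bound for $P$.

The bound on $r^E_t$ shows that the innovation which $E$ finds in $u^P_t$ is

$$\iota_t=(I-\mathbb E^E_t)u^P_t=\sqrt\Delta\,F^P\Sigma_t(H^P)^\top v^P_t+O(\Delta).$$

On a finite horizon, $\Sigma_t$ is uniformly positive definite for small $\Delta$. Thus $\operatorname{Cov}(\iota_t)^{-1}=O(\Delta^{-1})$, while $\operatorname{Cov}(x_t,\iota_t)=O(\Delta)$. The resulting correction of $E$'s estimate has size $O(\sqrt\Delta)$. So does the correction from her own next signal. The increments of $\widehat x^E_t$ therefore have the same form as those of $m_t$, which proves the bound for $E$. ∎

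## 5 Information Avalanches

### 5.1 Mathematical Set-up

We take $n=2$ and scalar actions, so that $F^i=(f^i)^\top$. Two cases are treated together.

| Case | $\theta$ | $\mu$ | $c_*$ | $y_*$ | Horizon $T$ |
|---|---|---|---|---|---|
| Random walk | $9/8$ | $0$ | $5/8$ | $2/\sqrt5$ | any finite number |
| Unstable | $32/17$ | $-1/2$ | $13/17$ | $5/\sqrt{26}$ | $\infty$ |

For small $h>0$, put $\varepsilon=h/2$ and $h'=h(1+\varepsilon^2)$. Define

$$\Sigma=\begin{pmatrix}1&-\frac12\\-\frac12&1\end{pmatrix},\qquad f^P=\Sigma^{-1}\begin{pmatrix}\varepsilon\theta\\1\end{pmatrix},\qquad f^E=\Sigma^{-1}\begin{pmatrix}1\\\varepsilon\theta\end{pmatrix}.$$

The *reference parameter* $\pi_\circ$ has $\Sigma_0=\Sigma$ and

$$H^P_\circ=\sqrt h\operatorname{diag}(1,\varepsilon),\qquad H^E_\circ=\sqrt h\operatorname{diag}(\varepsilon,1),\qquad
(A_\circ,W_\circ)=\begin{cases}(0,\ h'\Sigma^2)&\text{(random walk)},\\(h'\Sigma/2,\ 0)&\text{(unstable)}.\end{cases}$$

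Each player thus has a strong signal about one factor and a weak signal about the other. In both cases, the nondegenerate parameters in any open neighbourhood of $\pi_\circ$ form a nonempty open set.

The dynamics will be governed by the quadratic map

$$\Phi(c,c',y)=\frac{\theta-c'+c(\mu+y^2)}{D(c')},\qquad D(c)=\sqrt{1+(\theta-c)^2}.$$

**Lemma 5.1.** For $0\le c\le c_*$, the equation $\Phi(c,c,y)=y$ has a unique root $Y(c)\in(0,y_*]$. The function $Y$ is continuous. On $[0,c_*)$ it is smooth and satisfies $0\le\partial_y\Phi(c,c,Y(c))<1$. Moreover,

$$\Phi(c_*,c_*,y)=y+\frac{(y-y_*)^2}{2y_*},\qquad \frac{d}{dc}\Phi(c,c,y_*)\Big|_{c=c_*}>0.\tag{5.1}$$

*Proof.* Put

$$p(c,y)=D(c)\big(\Phi(c,c,y)-y\big)=cy^2-D(c)y+\theta-(1-\mu)c.$$

The tabulated values satisfy $D(c_*)=2c_*y_*$ and $\theta-(1-\mu)c_*=c_*y_*^2$, so $p(c_*,y)=c_*(y-y_*)^2$. Also,

$$\partial_cp(c_*,y_*)=y_*^2+\frac{\theta-c_*}{2c_*}-1+\mu,$$

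which equals $1/5$ in the first case and $5/26$ in the second. This proves (5.1).

Since $p(\cdot,y_*)$ is concave, we have $p(c,y_*)<0<p(c,0)$ for $0\le c<c_*$. The convex function $p(c,\cdot)$ therefore has exactly one root in $(0,y_*]$, and $\partial_yp<0$ there. The remaining claims follow. ∎

Define the profile $\gamma$ and its rise time $\tau$ by

$$\gamma'=1-Y(\gamma)^2,\qquad\gamma(0)=0,\qquad\tau=\int_0^{c_*}\frac{dc}{1-Y(c)^2}.$$

The time $\tau$ is finite because $y_*<1$. Set $\gamma=c_*$ after time $\tau$.

**Theorem 5.2 (Avalanche Cycle).** Fix one of the two cases, its horizon $T$, and $\eta>0$. For every sufficiently small $h$, there are a neighbourhood $\mathcal O$ of $\pi_\circ$ and $\Delta_0>0$ such that the following holds for all nondegenerate $\pi\in\mathcal O$ and all $\Delta\le\Delta_0$.

There are deterministic rounds $1=t_0<t_1<\cdots$, continuing beyond $T/\Delta$ (indefinitely if $T=\infty$), with $|(t_{k+1}-t_k)\Delta-\tau|\le\eta$. For both players,

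$$\Big|h^{-1}\,\mathbb E\big(u^i_t-(f^i)^\top m_t\big)^2-\gamma\big((t-t_k)\Delta\big)\Big|\le\eta\qquad\text{for }t_k\le t\le t_{k+1}-3,\tag{5.2}$$

and

$$\Big|h^{-1}\operatorname{Var}\big(u^i_{t_k}\mid\mathcal H^i_{t_k-3}\big)-c_*\Big|\le\eta\qquad\text{for }k\ge1.\tag{5.3}$$

**Remark 5.3.**

1. The expectation in (5.2) is the excess of a player's error variance over the pooled error variance. It rises to about $hc_*$ and then falls almost to zero in three rounds. In the unstable case, $\Sigma^i_t$ consequently has no limit as $t\to\infty$. The height $hc_*$ is small in this construction, but it does not depend on $\Delta$.

2. The mechanism is as follows. The weight that a player puts on her old signals depends on how much her opponent has left undisclosed. A disclosure by the opponent changes that weight, so her next action reveals more about her old signals. This in turn changes the opponent's weights. The map $\Phi$ describes the feedback, and its stable fixed point disappears at $c_*$.

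3. Replacing $(A,W,H^i,\Delta)$ by $(LA,LW,\sqrt LH^i,\Delta/L)$ leaves the model unchanged. By the random-walk case, any prescribed number of avalanches can therefore occur for *every* $2\times2$ drift matrix $A$.

4. Fix $\Delta$ and finitely many rounds. By Theorem 3.1, (5.2) and (5.3) hold with $2\eta$ in a Nash equilibrium for an open set of fully coupled quadratic costs. That set may depend on $\Delta$. We make no claim about equilibria under strong coupling, or about an infinite horizon in the random-walk case.

### 5.2 Reduction of the Filter

Put $T'=T+\tau+1$. For small $\delta>0$, call the model *$\delta$-close* if $h\le\delta$, $\Delta\le\delta^6$, and, for both players and all $t\le T'/\Delta$,

$$
\begin{gathered}
\|A-A_\circ\|+\|W-W_\circ\|+h^{-1/2}\|H^i-H^i_\circ\|+\|\Sigma_t-\Sigma\|\le\delta h,\\
\|W\|\min(T',h^{-1})^2\le\delta^2.
\end{gathered}\tag{5.4}
$$

Given $\delta$, this is achieved by choosing first $h$, and then $\mathcal O$ and $\Delta_0$, sufficiently small. For the last inequality, use $\|W\|\le3h$ in the random-walk case and $W_\circ=0$ in the unstable case.

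To control $\Sigma_t$, put $J=\sum_i(H^i)^\top H^i$. Then

$$\Sigma_{t+1}=\Sigma_t+\Delta\big(A\Sigma_t+\Sigma_tA^\top+W-\Sigma_tJ\Sigma_t\big)+O(\Delta^2).$$

At $\pi_\circ$ we have $J=h'I$, and the bracket vanishes at $\Sigma$. Its linearization there is negative definite, because $A_\circ-h'\Sigma$ is symmetric negative definite. Near $\Sigma$, in the Frobenius norm,

$$\|\Sigma_{t+1}-\Sigma\|\le(1-h\Delta/4)\|\Sigma_t-\Sigma\|+\Delta\,o(1)\qquad\text{as }(\pi,\Delta)\to(\pi_\circ,0).$$

This gives the bound on $\Sigma_t$ for all $t$.

From now on, constants in $O(\cdot)$ are absolute, except that those in $O_\eta(\cdot)$ may depend on $\eta$.

Define the smoothing gain $G_t$ and the $2t\times2$ matrices $\Theta^i_t$ and $U^i_t$ by

$$G_t=\Sigma_t(I+\Delta A)^\top\big[(I+\Delta A)\Sigma_t(I+\Delta A)^\top+\Delta W\big]^{-1},$$

$$\Theta^i_1=\sqrt{\Delta/h}\,H^i,\qquad\Theta^i_{t+1}=\begin{pmatrix}\Theta^i_tG_t\\\sqrt{\Delta/h}\,H^i\end{pmatrix},\qquad U^i_t=\Pi^i_t\Theta^i_t.$$

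Let $a^P_t=U^P_te_1$ and $a^E_t=U^E_te_2$, and set

$$c^i_t=|a^i_t|^2,\qquad b^i_t=\frac{C^i_t}{\varepsilon\sqrt h},\qquad\nu^i_t=\frac{b^i_t}{|b^i_t|},\qquad\lambda^i_t=\langle a^i_t,\nu^i_t\rangle.$$

Here $c^i_t$ measures the undisclosed information about the factor that player $i$ observes well. Her action discloses the direction $\nu^i_t$, which removes the amount $(\lambda^i_t)^2$.

The last two coordinates of a vector in $\mathbb R^{2t}$ form its *new part*. The others form its *old part*, denoted by a bar. When displaying a new part, we list the coordinate of the strong signal first. Put $\omega^i_t=\sqrt\Delta+|\bar\nu^i_t|$.

**Proposition 5.4.** Suppose the model is $\delta$-close with $\delta$ sufficiently small. Let $t+1\le T'/\Delta$, and suppose that $c^i_s\le1$ for both players and all $s\le t$. Then

$$c^i_{t+1}=c^i_t-(\lambda^i_t)^2+\Delta(1+O(\delta)),\tag{5.5}$$

$$\bar b^i_{t+1}=\big(\mu\Delta+(\lambda^j_t)^2\big)\bar a^i_{t+1}+O\big(\delta(\omega^j_t)^2\big).\tag{5.6}$$

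For $s\le t+1$, the new parts of $a^i_s$ and $b^i_s$ are, respectively,

$$\sqrt\Delta\,\big((1,0)+O(\delta)\big)\qquad\text{and}\qquad\sqrt\Delta\,\big((\theta-c^j_s,1)+O(\delta)\big),\tag{5.7}$$

and

$$V^i_s:=(f^i)^\top\Sigma^i_sf^i=(f^i)^\top\Sigma_sf^i+h\big(c^j_s+O(\delta)\big).\tag{5.8}$$

Finally, there is a real sequence $(\ell^j_s)$ such that, for every $r\le t$,

$$|\bar b^i_{t+1}|=O\Big(\big(\sqrt{c^i_{t+1}}+\delta\big)\,\omega^j_t\,\big(\sqrt\Delta+|\ell^j_t|\big)\Big),\qquad\sum_{s=r}^t(\ell^j_s)^2=O\big(c^j_r+\delta+(t+1-r)\Delta\big).\tag{5.9}$$

The proof is in Appendix A.

### 5.3 Proof of Theorem 5.2

We take $\eta$ small, and then $\delta$ small in terms of $\eta$. It suffices to prove the theorem with errors $O(\eta)$. The argument maintains $c^i_t\le c_*+O(\eta)<1$, so Proposition 5.4 applies inductively. By (5.5), $c^i_t$ rises by at most $2\Delta$ per round.

Put $y^i_t=\lambda^i_t/\sqrt\Delta$ and $q^i_t=\omega^i_t/\sqrt\Delta\ge1$. By (5.7), we have $|y^i_t|=O(q^i_t)$ and $|b^i_t|\ge\sqrt\Delta/2$. Substituting (5.6) and (5.7) into the definitions gives

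$$y^i_{t+1}=\frac{\theta-c^j_{t+1}+c^i_{t+1}\big(\mu+(y^j_t)^2\big)+O\big(\delta(q^j_t)^2\big)}{\sqrt{D(c^j_{t+1})^2+O\big(\delta+\Delta(q^j_t)^4\big)}}.$$

In particular,

$$y^i_{t+1}=\Phi(c^i_{t+1},c^j_{t+1},y^j_t)+O\big(\delta(q^j_t)^2\big)\qquad\text{whenever }\Delta(q^j_t)^4\le\delta.\tag{5.10}$$

To control the error term, call player $i$ *regular at $t$* if $q^i_t\le K(1+|y^i_t|)$, where $K$ is given by the next lemma.

**Lemma 5.5.** There is an absolute constant $K\ge5$ such that the following holds for small $\delta$. If $j$ is regular at $t$, and either $|y^j_t|\le2$ or $c^i_{t+1}\ge1/2$, then $i$ is regular at $t+1$.

*Proof.* By (5.6), $q^i_{t+1}\le M_0\big(1+(y^j_t)^2+\delta(q^j_t)^2\big)$ for an absolute constant $M_0$. Take $K=\max(5,6M_0)$. If $|y^j_t|\le2$, then $q^i_{t+1}\le6M_0$ for small $\delta$.

Otherwise, $\mu+(y^j_t)^2\ge(1+(y^j_t)^2)/2$. By (5.6), $\bar b^i_{t+1}$ is then a positive multiple of $\bar a^i_{t+1}+O(\delta K^2)$. Since $|\bar a^i_{t+1}|\ge0.7$, this gives $\lambda^i_{t+1}\ge|\bar\nu^i_{t+1}|/2-2\sqrt\Delta$. Hence $q^i_{t+1}\le5+2y^i_{t+1}$. ∎

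Suppose now that $c^P_{t_k},c^E_{t_k}\le\delta$, as is true for $t_0=1$. We follow the filter until this condition holds again.

**Step 1: The previous disturbance dies out.** Let $N_0=\lceil\delta/\Delta\rceil$. During the next $N_0$ rounds, both $c^i_t$ are $O(\delta)$. Put $q_t=\max_iq^i_t$ and $r_t=1+\max_i|\ell^i_t|/\sqrt\Delta$. By (5.9),

$$q_{t+1}\le1+O(\sqrt\delta)\,r_tq_t,$$

and the average of $r_t$ over $t_k\le t<t_k+N_0$ is $O(1)$.

If $q_t>2$ for all $t_k<t\le t_k+N_0$, then $q_{t+1}\le O(\sqrt\delta)\,r_tq_t$ throughout this interval. The arithmetic-geometric mean inequality gives

$$q_{t_k+N_0}\le(1+\Delta^{-1/2})\,2^{-N_0}\le1,$$

since $N_0\ge\Delta^{-1/2}$. This is a contradiction.

There is thus a round $\sigma\in(t_k,t_k+N_0]$ with $q_\sigma\le2$. At that round both players are regular, and $|y^i_\sigma|\le2$ by (5.7). By (5.10), $y^i_{\sigma+1}=Y(0)+O(\delta)$.

**Step 2: Slow accumulation.** Write $\gamma_t=\gamma((t-t_k)\Delta)$. For $t>\sigma$ with $(t-t_k)\Delta\le\tau-\eta$, put

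$$g_t=\max_{\sigma<s\le t}\,\max_i|c^i_s-\gamma_s|,\qquad d_t=\max_i|y^i_t-Y(\gamma_t)|.$$

Both quantities are $O(\delta)$ at $t=\sigma+1$. While they stay below a small constant depending on $\eta$, we have $|y^i_t|\le2$, so both players remain regular. Lemma 5.1, (5.5) and (5.10) then give

$$d_{t+1}\le\rho_\eta d_t+O_\eta(g_t+\delta),\qquad g_{t+1}\le g_t+\Delta\,O_\eta(d_t+\delta),$$

for some $\rho_\eta<1$. Since $g_t$ is nondecreasing, the first inequality yields $d_t=O_\eta(g_t+\delta)$. Gronwall's inequality then yields $g_t+d_t=O_\eta(\delta)$. For small $\delta$, these estimates therefore hold until time $\tau-\eta$ after $t_k$.

**Step 3: Loss of the fixed point.** Put $y_1=(1+y_*)/2<1$ and $\beta=(1-y_1^2)/2$. At the end of Step 2 we have $0<y^i_t<y_1$ and $|c^i_t-c_*|\le2\eta$. We claim that $\max_iy^i_t$ reaches $y_1$ within a further time $4\eta/\beta$.

Within this time, and until that happens, both players remain regular and both $y^i_t$ remain positive. Positivity holds because $\Phi(c,c',\cdot)$ has a positive lower bound for $c,c'$ near $c_*$. Each $c^i_t$ thus increases by between $\beta\Delta$ and $2\Delta$ per round. If the claim failed, we would have

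$$c_*+\eta\le c^i_t\le c_*+O(\eta),\qquad i=P,E,$$

throughout the last quarter of the interval.

Let $\Phi_1,\Phi_2$ be the derivatives of $\Phi$ in its first two arguments at $(c_*,c_*,y_*)$. By (5.1), $\Phi_1+\Phi_2>0$. For $0\le y\le y_1$ and $c,c'=c_*+O(\eta)$, Taylor's formula gives

$$
\begin{aligned}
\Phi(c,c',y)-y&=\frac{(y-y_*)^2}{2y_*}+\Phi_1\cdot(c-c_*)+\Phi_2\cdot(c'-c_*)+O\big(\eta|y-y_*|+\eta^2\big)\\
&\ge\Phi_1\cdot(c-c_*)+\Phi_2\cdot(c'-c_*)-O(\eta^2).
\end{aligned}
$$

Add (5.10) for the two players. In every round of that last quarter, $y^P_t+y^E_t$ increases by at least $(\Phi_1+\Phi_2)\eta$. There are of order $\eta/\Delta$ such rounds, yet the sum stays in $(0,2)$. This contradiction proves the claim.

Let $\sigma'$ be the first round of this step with $\max_iy^i_{\sigma'}\ge y_1$. Then $(\sigma'-t_k)\Delta=\tau+O(\eta)$. Both players are regular at $\sigma'$, with $y^i_{\sigma'}=O(1)$ and $c^i_{\sigma'}=c_*+O(\eta)$.

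**Step 4: Runaway growth.** By (5.1), there are absolute constants $r_0\in(0,1/8)$ and $\kappa_0>0$ such that

$$\Phi(c,c',y)\ge y+2\kappa_0y^2\qquad\text{if }y\ge y_1\text{ and }|c-c_*|,|c'-c_*|\le r_0.$$

Let $s$ be the first round after $\sigma'$ with $\max_i(\lambda^i_s)^2\ge\Delta^{2/3}$. Consider rounds $\sigma'\le t<s$, for as long as both $c^i_{t+1}$ are within $r_0$ of $c_*$. Lemma 5.5 keeps both players regular, so $\Delta(q^i_t)^4=O(\Delta^{1/3})\le\delta$. By (5.10), $\max_iy^i_t$ grows by a factor of at least $1+\kappa_0y_1$ per round.

This can continue for only $O(\log(1/\Delta))$ rounds. During them each $c^i_t$ changes by $O(\Delta^{2/3}\log(1/\Delta))$, so it does stay within $r_0$ of $c_*$. Hence $s-\sigma'=O(\log(1/\Delta))$.

Applying (5.10) at $t=s-1$ gives $|y^i_s|=O(\Delta^{-1/3})$, that is, $(\lambda^i_s)^2=O(\Delta^{1/3})$. Therefore

$$c^i_{s+1}=c_*+O(\eta),\qquad i=P,E,$$

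and both players are regular at $s$ and at $s+1$.

**Step 5: Collapse in three rounds.** We first show that a large disclosure by one player forces an almost complete disclosure by the other. For any absolute constant $\kappa_1>0$,

$$|\lambda^j_t|\ge\kappa_1\Delta^{1/6}\ \text{ and }\ \omega^j_t=O(|\lambda^j_t|)\quad\Longrightarrow\quad c^i_{t+2}=O(\delta^2).\tag{5.11}$$

Indeed, (5.6) and (5.7) give

$$b^i_{t+1}/(\lambda^j_t)^2=a^i_{t+1}+O(\delta+\Delta^{1/6})=a^i_{t+1}+O(\delta).$$

The squared distance from $a^i_{t+1}$ to the line through $b^i_{t+1}$ is $c^i_{t+1}-(\lambda^i_{t+1})^2$. So (5.11) follows from (5.5).

Suppose, without loss of generality, that $(\lambda^E_s)^2\ge\Delta^{2/3}$. Regularity and (5.6) give $|\bar b^P_{s+1}|\ge\Delta^{2/3}/2$. The new part of $b^P_{s+1}$ is $O(\sqrt\Delta)$, so $|\bar\nu^P_{s+1}|$ is at least a constant times $\Delta^{1/6}$. Since $P$ is regular at $s+1$, she satisfies the hypotheses of (5.11) in that round. Thus $c^E_{s+3}=O(\delta^2)$.

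But $c^E_{s+1}\ge1/2$, so (5.5) gives $(\lambda^E_t)^2\ge1/5$ for $t=s+1$ or $t=s+2$. As $\omega^E_t\le2$, we can apply (5.11) again and obtain $c^P_{t+2}=O(\delta^2)$. Both $c^i_{s+4}$ are therefore at most $\delta$. Set $t_{k+1}=s+4$.

**Conclusion.** The cycle has length $\tau+O(\eta)$, so every cycle that starts by time $T$ ends before time $T'$. The steps above give

$$c^i_t=\gamma((t-t_k)\Delta)+O(\eta),\qquad t_k\le t\le t_{k+1}-3.$$

The constants are the same in every cycle. Since $\mathbb E(u^i_t-(f^i)^\top m_t)^2=V^i_t-(f^i)^\top\Sigma_tf^i$, equation (5.8) proves (5.2). The law of total variance, (5.4) and (5.8) give

$$\operatorname{Var}\big(u^i_{t_k}\mid\mathcal H^i_{t_k-3}\big)=V^i_{t_k-3}-V^i_{t_k}+O(h\Delta)=h\big(c_*+O(\eta)\big),$$

which proves (5.3). ∎

### 5.4 Proof of Theorem 4.1(b)

Choose $f^P\in\mathcal R^P\setminus\mathcal R^E$ and $f^E\in\mathcal R^E\setminus\mathcal R^P$. Extend a basis of $\mathcal R^P\cap\mathcal R^E$ to a basis of each $\mathcal R^i$ containing $f^i$. The union is linearly independent, and we extend it to a basis of $\mathbb R^n$. Use these linear forms as state coordinates. After an invertible transformation of each action, the players announce estimates of subsets of the coordinates. Only $P$ announces the coordinate $f^P$, and only $E$ announces the coordinate $f^E$.

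The two targets in Theorem 5.2 are linearly independent. A linear change of variables therefore places that model on the coordinates $(f^P,f^E)$. Let the other coordinates be independent random walks with independent signals. By induction on $t$, the two blocks and their announcements are independent, so the first block evolves exactly as in Theorem 5.2.

Take $\eta$ small. For the random-walk case, use $\pi_\circ$ and take $T$ large enough to contain $k$ cycles. For the unstable case, use any nondegenerate parameter in $\mathcal O$. Then (5.3) gives (4.1) three rounds before the end of each cycle. If $n=2$ there are no other coordinates, and the change of variables preserves openness. ∎

## Appendix A. Proof of Proposition 5.4

We give the calculation for $P$ and write $f=f^P$. Exchanging the two coordinates gives the calculation for $E$.

For $\varphi\in\mathbb R^{2t}$, put $L^i\varphi=\varphi^\top\mathbf H^i_tX_t$. For a linear function $\xi$ of $X_t$, put $\|\xi\|_t^2=\operatorname{Var}(\xi\mid\mathcal G_t)$. We write $\operatorname{Cov}^P_t$ for covariance given $\mathcal H^P_t$. Let $\tilde a^i_t$ be the column of $U^i_t$ other than $a^i_t$. We carry the induction hypothesis

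$$\|U^i_t\|\le2,\qquad|\tilde a^i_t|=O(h),\qquad i=P,E,\tag{A.1}$$

which holds at $t=1$.

**Step 1: Expressing old signals through the current state.** Put $\zeta_r=x_r-G_rx_{r+1}$. We use the backward representation of the Kalman smoother [15]: given $\mathcal G_t$, the vectors $\zeta_1,\dots,\zeta_{t-1},x_t$ are independent, and

$$\operatorname{Cov}(\zeta_r\mid\mathcal G_t)=\operatorname{Cov}(x_r\mid x_{r+1},\mathcal G_r).$$

Estimating $x_r$ by $(I+\Delta A)^{-1}x_{r+1}$ shows that this covariance has norm at most $2\Delta\|W\|$. By (5.4),

$$G_r=I-\Delta\big(A_\circ+W_\circ\Sigma^{-1}+O(\delta h)\big).$$

The matrix $A_\circ+W_\circ\Sigma^{-1}$ is $h'\Sigma$ or $h'\Sigma/2$. Hence $\|G_r-I\|=O(h\Delta)$ and $\|G_r\|\le1-h\Delta/5$.

Let $\varphi_{\le r}$ denote the first $2r$ coordinates of $\varphi$. The recursion for $\Theta^i_t$ gives

$$L^i\varphi=\sqrt h\,\varphi^\top\Theta^i_tx_t+R^i\varphi,\qquad R^i\varphi=\sqrt h\sum_{r<t}\varphi_{\le r}^\top\Theta^i_r\zeta_r.\tag{A.2}$$

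We have $|\varphi_{\le r}^\top\Theta^i_r|\le2\sqrt\Delta\sum_{s\le r}(1-h\Delta/5)^{r-s}|\varphi_s|$. Young's convolution inequality and (5.4) yield

$$\|R^i\varphi\|_t^2\le8h\|W\|\min(T',5/h)^2|\bar\varphi|^2=O\big(h\delta^2|\bar\varphi|^2\big).\tag{A.3}$$

If $\varphi$ is in the range of $\Pi^i_t$, we may replace $\Theta^i_t$ by $U^i_t$ in the leading term of (A.2). In that case $\|L^i\varphi\|_t=O(\sqrt h\,|\varphi|)$.

**Step 2: Comparing private and pooled covariances.** Define

$$\Gamma=\Pi^E_t\mathbf H^E_t\Lambda_t^{-1}(\mathbf H^E_t)^\top\Pi^E_t,\qquad k(\xi)=\Pi^E_t\mathbf H^E_t\operatorname{Cov}(X_t,\xi\mid\mathcal G_t).$$

By Step 1, $\|\Gamma\|=O(h)$ and $|k(\xi)|=O(\sqrt h\,\|\xi\|_t)$. The Woodbury identity applied to (2.5) gives

$$
\begin{aligned}
\operatorname{Cov}^P_t(\xi,\xi')&=\operatorname{Cov}(\xi,\xi'\mid\mathcal G_t)+k(\xi)^\top(I-\Gamma)^{-1}k(\xi')\\
&=\operatorname{Cov}(\xi,\xi'\mid\mathcal G_t)+O\big(h\|\xi\|_t\|\xi'\|_t\big).
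\end{aligned}\tag{A.4}
$$

The remainder in (A.2) is conditionally independent of $x_t$, so $k(x_t)=\sqrt h\,U^E_t\Sigma_t$. Using (A.1), we obtain

$$\Sigma^P_t=\Sigma_t+h\,c^E_t\,\Sigma e_2e_2^\top\Sigma+O(\delta h).$$

Since $e_2^\top\Sigma f=1$, this proves (5.8). It also gives

$$\Sigma^P_tf=\big(\varepsilon(\theta-c^E_t)+O(\delta h),\ 1+O(h)\big)^\top.$$

The new parts of $a^P_t$ and $C^P_t$ are $\sqrt{\Delta/h}\,H^Pe_1$ and $\sqrt\Delta\,H^P\Sigma^P_tf$. This proves (5.7).

**Step 3: Advancing the induction.** Let $\mathcal N$ be the range of $\Pi^P_t-\nu^P_t(\nu^P_t)^\top$, and let $\varphi\in\mathcal N$ be a unit vector. Since $\varphi^\top C^P_t=0$, equations (A.2) and (A.4) give

$$0=\operatorname{Cov}^P_t(L^P\varphi,f^\top x_t)=\sqrt h\big(\varphi^\top U^P_t\Sigma_tf+O(h)\big)=\sqrt h\big(\langle\varphi,\tilde a^P_t\rangle+O(h)\big).\tag{A.5}$$

The projection of $\tilde a^P_t$ onto $\mathcal N$ is therefore $O(h)$. This estimate uses only the first bound in (A.1), so its constant does not grow with $t$. Now

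$$U^P_{t+1}=\begin{pmatrix}\big(I-\nu^P_t(\nu^P_t)^\top\big)U^P_tG_t\\\sqrt{\Delta/h}\,H^P\end{pmatrix}.$$

It follows that $\tilde a^P_{t+1}=O(h)$ and

$$\bar a^P_{t+1}=a^P_t-\lambda^P_t\nu^P_t+O(h\Delta).\tag{A.6}$$

This proves (5.5), and also (A.1) at $t+1$. In particular, Step 2 applies at $t+1$.

**Step 4: The effect of the opponent's action.** Write $\lambda=\lambda^E_t$ and $\omega=\omega^E_t$. By (5.7), $|\lambda|=O(\omega)$.

For $P$, observing $u^E_t$ is equivalent to observing $\psi=(\nu^E_t)^\top Z^E_t$. This variable is $L^E\nu^E_t$ plus a standard normal variable independent of $X_t$ and $\mathcal H^P_t$. Its variance given $\mathcal H^P_t$ is thus $1+O(h)$.

Let $\varphi\in\mathcal N$ be a unit vector, and put $a=\langle\varphi,a^P_t\rangle$. The new part of $\tilde a^E_t$ is $O(h\sqrt\Delta)$. By (A.1)–(A.3),

$$\|L^P\varphi-\sqrt h\,a\,e_1^\top x_t\|_t=O(\delta\sqrt h),\qquad\|L^E\nu^E_t-\sqrt h\,\lambda\,e_2^\top x_t\|_t=O(\delta\sqrt h\,\omega).$$

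Since $h\,e_1^\top\Sigma e_2=-\varepsilon$, equation (A.4) yields

$$\operatorname{Cov}^P_t(L^P\varphi,\psi)=-\varepsilon\big(a\lambda+O(\delta\omega)\big),\qquad\ell^E_t:=h^{-1/2}\operatorname{Cov}^P_t(\psi,f^\top x_t)=\lambda+O(\delta\omega).$$

By (A.5), the covariance between $L^P\varphi$ and the target is initially zero. We follow it through three updates. Let $\operatorname{Cov}^+$ denote covariance given $\mathcal H^P_t$ and $\psi$.

*The opponent's action.* Conditioning on $\psi$ makes the covariance equal to

$$\varepsilon\sqrt h\,\ell^E_t\big(a\lambda+O(\delta\omega)\big).$$

*The state dynamics.* We have $\operatorname{Cov}^+(L^P\varphi,x_t)=\sqrt h\,(a\,e_1^\top\Sigma+O(\delta))$. In both cases, $e_1^\top\Sigma A^\top f=\varepsilon(\mu+O(\delta))$ and $\|A\|=O(h)$. Replacing $x_t$ by $x_{t+1}$ therefore adds

$$\varepsilon\sqrt h\,\Delta\big(\mu a+O(\delta)\big).$$

*The new private signal.* By (5.7), conditioning on $z^P_{t+1}$ subtracts

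$$\Delta\operatorname{Cov}^+(L^P\varphi,x_{t+1})(H^P)^\top H^P\Sigma^P_{t+1}f=O\big(\varepsilon h^{3/2}\Delta\big).$$

The resulting covariance is $\varepsilon\sqrt h\,\langle\varphi,\bar b^P_{t+1}\rangle$. Both $\bar b^P_{t+1}$ and $\bar a^P_{t+1}$ lie in $\mathcal N$. Using (A.6), we conclude that

$$\bar b^P_{t+1}=\big(\mu\Delta+\ell^E_t\lambda\big)\bar a^P_{t+1}+O\big(\delta\Delta+\delta\omega|\ell^E_t|\big).$$

Since $\ell^E_t=\lambda+O(\delta\omega)$ and $\Delta\le\omega^2$, this proves (5.6) and the first bound in (5.9).

Finally, observing $\psi$ lowers the variance of $P$'s target by at least $h(\ell^E_t)^2/2$. The state dynamics raise it by at most $O(h\Delta)$, and the new signal cannot raise it. Hence

$$V^P_{t+1}\le V^P_t-\tfrac12h(\ell^E_t)^2+O(h\Delta).$$

By (5.4) and (5.8), $V^P_s=f^\top\Sigma f+h(c^E_s+O(\delta))$. Summing over rounds $r,\dots,t$ gives the second bound in (5.9). ∎
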